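# Gaussian process priors and moment restrictions: corrected posterior limit theorems with short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moment restrictions can be built into a Gaussian process prior on the density of the data. Florens and Simoni (2012) state that the resulting posterior of the structural parameter $\theta$ is $\sqrt n$-consistent and asymptotically normal. We show that both statements are false under their printed assumptions, and we give short proofs of corrected versions. We take the true density to be bounded away from zero and infinity, and the data transformation to be injective. Consistency then holds if $\theta$ is identified, the prior is degenerate only along the restrictions, its means obey a uniform law of large numbers, and its covariances are dominated by one trace-class operator and not inflated too fast. Adding the original local conditions on the log posterior gives normality in total variation. In smooth, locally identified models with compact parameter set and effective dimension $O(\sqrt n)$, $\sqrt n$-consistency is equivalent to an explicit bound on the bias.

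*Key words:* moment conditions, Gaussian processes, posterior consistency, Bernstein–von Mises theorem.

*JEL code:* C11, C13, C14

## 1 Introduction

A moment condition model specifies no likelihood. It says only that the distribution $F$ of an observation and a parameter $\theta\in\Theta\subset\mathbb R^k$ satisfy
$$\mathbf E^F h(\theta,x)=0,$$
for a known function $h$ with values in $\mathbb R^r$. Florens and Simoni (2012), hereafter FS, place on the density of $F$ a Gaussian prior which obeys this constraint, and combine it with a Gaussian working likelihood. Their main asymptotic result has two parts. The posterior of $\theta$ concentrates at rate $n^{-1/2}$ around the true value (their Theorem 3.1), and it is asymptotically normal around its mode (their Theorem 3.2).

This result cannot be proved at its printed strength, because both parts are false. In section 4.1 the printed assumptions hold, but the posterior has a bias of order at least $(\log n)^{-3}$. In section 4.2 they hold, but the posterior is inconsistent and bimodal.

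We therefore prove the two conclusions under corrected assumptions. Theorems 3.1 and 3.2 below give consistency and normality in total variation. They keep the conditions B-1 to B-4 of FS and replace A-1 and A-2 by conditions of identification, non-degeneracy and domination. Theorem 3.3 treats smooth models with compact $\Theta$. There, under bounds on an effective dimension, B-1 to B-4 hold automatically and we obtain a necessary and sufficient condition for the rate $n^{-1/2}$.

The proofs rest on one observation. In suitable coordinates the log marginal likelihood is a deterministic ridge criterion, plus a linear and a quadratic form in the empirical process. The quadratic form is monotone in the prior covariance, so a single second-moment bound controls it for all $\theta$. We need no tests or chaining, and we use none of the lemmas of FS.

The closest work is the revised version of FS (Florens and Simoni, 2016). It has different assumptions and obtains normality from an integral local asymptotic normality expansion, as in Bickel and Kleijn (2012). We borrow from it the factorization $\Sigma=HH^*$ below. Our counterexamples concern the 2012 statements only.

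The general devices we use are known. The passage from a uniform limit of the log likelihood to concentration follows Schwartz (1965) and Miller (2021). The Laplace argument goes back to Chen (1985) and Kim (2002). Miller also uses bounded third derivatives to obtain convergence of Hessians, and Sobolev's inequality is used to bound random fields in, for example, Yoshida (2011). Bias caused by a nuisance prior is studied by Knapik, van der Vaart and van Zanten (2011) and Castillo and Rousseau (2015). Our contribution is the control of this particular marginal likelihood, the bias criterion and the counterexamples.

Section 2 sets out the model, section 3 proves the limit theorems and section 4 gives the counterexamples.

## 2 The Semiparametric Model

The observations $x_1,\dots,x_n$ are i.i.d. from $F_*$, which has density $f_*$ with respect to a measure $\Pi$. The true parameter is $\theta_*$. Throughout, $f_*$ is bounded away from zero and infinity, $h(\theta,\cdot)$ is square integrable, and all maps are measurable in $\theta$. Unless stated otherwise, expectations and limits in probability refer to the true law.

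We work in the real Hilbert space $\mathbb H=\{v\in L^2(F_*):\mathbf Ev=0\}$, with inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_1$ for the trace norm.

### 2.1 Prior distribution

The parameter $\theta$ has a probability density $\mu$, and
$$f\mid\theta\sim\mathcal N\big(f_{0\theta},(\alpha n)^{-1}\Omega_{0\theta}\big)\quad\text{in }L^2(\Pi),\qquad \alpha=\alpha_n\to0 .$$
Here $f_{0\theta}$ is a probability density satisfying the moment restrictions at $\theta$. The covariance $\Omega_{0\theta}$ is trace class and annihilates $1$ and the components of $h(\theta,\cdot)$. FS allow the prior to be shrinking ($\alpha n\to\infty$), fixed ($\alpha n=1$) or spreading ($\alpha n\to0$).

Put $u=f/f_*-1$. Given $\theta$, this is a Gaussian element of $\mathbb H$ with mean $a_\theta$ and covariance $(\alpha n)^{-1}T_\theta$, where
$$a_\theta=f_{0\theta}/f_*-1,\qquad \langle T_\theta v,v\rangle=\int v\,\Omega_{0\theta}v\,d\Pi .$$
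The operator $T_\theta$ is trace class. Let $m_\theta$ and $V_\theta$ be the true mean and variance of $h(\theta,x)$, and let $\tilde h_\theta=h(\theta,\cdot)-m_\theta$. The restrictions on the prior give, componentwise,
$$T_\theta\tilde h_\theta=0,\qquad \langle a_\theta,\tilde h_\theta\rangle=-m_\theta. \tag{2.1}$$

### 2.2 The sampling model

The data enter through $\hat r=n^{-1}\sum_i\kappa(\cdot,x_i)$, an element of a separable Hilbert space. Let $Kf=\int\kappa(\cdot,x)f(x)\Pi(dx)$, and let $\Sigma$ be the true covariance operator of $\kappa(\cdot,x)$. The working model is $\hat r\mid f\sim\mathcal N(Kf,\Sigma/n)$. As in the proofs of FS, we treat $\Sigma$ as known and assume that $K$ is injective on functions with integral zero.

Define $Hu=K(f_*u)$, and define the empirical process $Z(v)=n^{-1/2}\sum_iv(x_i)$ for $v\in\mathbb H$. Then
$$\Sigma=HH^*,\qquad \sqrt n\langle\hat r-Kf_*,\psi\rangle=Z(H^*\psi).$$
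Since $H$ is injective, $H^*$ has dense range. The working model therefore says that, given $f$, the process $Z$ is Gaussian with mean $\sqrt n\langle u,\cdot\rangle$ and identity covariance.

For a self-adjoint trace-class operator $C$ with eigensystem $(c_j,e_j)$, put $Z[C]=\sum_jc_jZ(e_j)^2$. Under the true law,
$$\mathbf EZ(v)^2=\|v\|^2,\qquad \mathbf E|Z[C]|\le\|C\|_1 . \tag{2.2}$$
The map $C\mapsto Z[C]$ is linear. This is clear for finite rank and extends by (2.2).

### 2.3 Posterior distribution of $\theta$

Let $P_n^\theta$ be the working law of $\hat r$ with $f$ integrated out, and let $P_n^{f_*}$ be the working law at $f_*$. Set
$$R_\theta=(I+T_\theta/\alpha)^{-1},\quad S_\theta=I-R_\theta,\quad D_\theta=\log\det(I+T_\theta/\alpha),\quad q_n(\theta)=\langle R_\theta a_\theta,a_\theta\rangle .$$

**Lemma 2.1.** *The log likelihood $\ell_n(\theta)=\log(dP_n^\theta/dP_n^{f_*})$ is given by*
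$$2\ell_n(\theta)=-nq_n(\theta)+2\sqrt n\,Z(R_\theta a_\theta)+Z[S_\theta]-D_\theta. \tag{2.3}$$

*Proof.* Let $(l_j^2,e_j)$ be a complete eigensystem of $T_\theta$, and put $A_j=\langle a_\theta,e_j\rangle$ and $s_j=l_j^2/(\alpha+l_j^2)$. The $Z(e_j)$ are independent $\mathcal N(0,1)$ under $P_n^{f_*}$ and independent $\mathcal N(\sqrt nA_j,1+l_j^2/\alpha)$ under $P_n^\theta$. Twice the logarithm of the $j$-th density ratio is
$$-n(1-s_j)A_j^2+2\sqrt n(1-s_j)A_jZ(e_j)+s_jZ(e_j)^2-\log(1+l_j^2/\alpha).$$
By Kakutani (1948), the product of the ratios is the density whenever the squared Hellinger distances of the factors are summable. They are summable here because $\sum A_j^2$ and $\sum l_j^2$ are finite. Summing over $j$ gives (2.3). ∎

This is the product formula by which FS evaluate the likelihood at the data. By (2.2), the series also converges under the true law.

The posterior $\mu(\cdot\mid\hat r)$ has density proportional to $e^{L_n}$, where $L_n=\ell_n+\log\mu$. We write $\theta_n$ for a maximizer of $L_n$, whenever one exists. Formula (2.3) fixes $\ell_n(\theta)$ almost surely for each $\theta$, and hence fixes the posterior. For suprema over $\theta$ we use the versions constructed in the proofs.

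## 3 Asymptotic Analysis

We first record the printed statements. For $M_n\to\infty$, let $\Theta_n=\{\theta\in\Theta:\sqrt n\|\theta-\theta_*\|\le M_n\}$. Put
$$N_n(\theta)=\inf_f\,\langle(\alpha I+T_\theta)^{-1}u,u\rangle^{1/2},\qquad u=f/f_*-1,$$
where $f$ ranges over the square integrable probability densities that satisfy the restrictions at $\theta$.

This is the infimum used by FS. Indeed, the polar decomposition $H=\Sigma^{1/2}W$ gives $\Sigma^{-1/2}K(f-f_*)=Wu$ and $\Sigma^{-1/2}K\Omega_{0\theta}K^*\Sigma^{-1/2}=WT_\theta W^*$. Their assumptions are the following.

**A-1.** For some $\underline c>0$, $N_n(\theta)\ge\underline c\|\theta-\theta_*\|$ outside $\Theta_n$.

**A-2.** The set $\{N_n\le\underline cM_n/(2\sqrt n)\}$ is a nonempty subset of $\Theta_n$.

**A-3.** The density $\mu$ is continuous and positive.

Since $N_n(\theta_*)=0$, A-2 follows from A-1. The next conditions are required with probability tending to one, and the limit in B-3 is in probability.

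**B-1.** $\theta_n$ is a strict local maximum and $L_n'(\theta_n)=0$.

**B-2.** $\Delta_n=-L_n''(\theta_n)^{-1}$ exists and is positive definite.

**B-3.** $\|\Delta_n\|\to0$.

**B-4.** For each $\epsilon>0$ there is a fixed $\delta>0$ such that, whenever $\|\theta-\theta_n\|<\delta$, $L_n''(\theta)$ exists and
$$(1-\epsilon)\Delta_n^{-1}\le-L_n''(\theta)\le(1+\epsilon)\Delta_n^{-1}.$$

FS write B-4 as a bound on $L_n''(\theta)L_n''(\theta_n)^{-1}$. That matrix is similar to $-\Delta_n^{1/2}L_n''(\theta)\Delta_n^{1/2}$, so their form implies ours. The two forms coincide when $k=1$.

Theorem 3.1 of FS asserts that A-1 to A-3 imply
$$\mu(\Theta_n\mid\hat r)\to1\ \text{ in probability, for every }M_n\to\infty. \tag{3.1}$$
Their Theorem 3.2 asserts that, if B-1 to B-4 also hold, the posterior of $\Delta_n^{-1/2}(\theta-\theta_n)$ converges weakly to $\mathcal N(0,I)$.

### 3.1 Posterior consistency

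We replace A-1 and A-2 by three conditions.

**C-1.** The point $\theta_*$ is interior to $\Theta$, $\mu$ is bounded, and each $V_\theta$ is nonsingular. The GMM criterion $Q(\theta)=m_\theta'V_\theta^{-1}m_\theta$ is continuous at $\theta_*$ and bounded away from zero outside each neighborhood of $\theta_*$.

**C-2.** The null space of $\Omega_{0\theta}$ is spanned by $1$ and the components of $h(\theta,\cdot)$.

**C-3.** (i) There is a trace-class operator $\bar T$ such that $T_\theta\le\bar T$ for all $\theta$, and $\bar D:=\log\det(I+\bar T/\alpha)=o(n)$.
(ii) $\sup_\theta\|a_\theta\|<\infty$, and $\sup_\theta|n^{-1}\sum_ia_\theta(x_i)|\to0$ in probability.

**Remark 3.1.** If $\Theta$ is compact and $Q$ is continuous, the separation in C-1 follows from A-1, because $N_n$ vanishes at any zero of $Q$. Condition C-2 is the construction proposed in section 2.1 of FS, with the remaining eigenvalues positive.

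A dominating $\bar T$ exists if $\Omega_{0\theta}$ does not depend on $\theta$, as in the examples of FS. It also exists if $\Omega_{0\theta}$ is obtained by conditioning one Gaussian process on the restrictions. The condition $\bar D=o(n)$ is automatic for fixed and shrinking priors, since $\alpha\bar D\to0$ by dominated convergence.

By C-2 and (2.1), the projection of $a_\theta$ on the null space of $T_\theta$ is
$$g(\theta)=-m_\theta'V_\theta^{-1}\tilde h_\theta,\qquad\text{and}\qquad \|g(\theta)\|^2=Q(\theta).$$
The eigenvalues $\alpha/(\alpha+l_j^2)$ of $R_\theta$ equal $1$ on this null space and tend to $0$ on its orthogonal complement. Hence, for each $\theta$,
$$g_n(\theta):=R_\theta a_\theta\to g(\theta),\qquad Q(\theta)\le q_n(\theta)\to Q(\theta). \tag{3.2}$$

**Theorem 3.1.** *Under A-3 and C-1 to C-3, $\mu(\|\theta-\theta_*\|\ge\delta\mid\hat r)\to0$ for every $\delta>0$, and $\theta_n\to\theta_*$. Both limits are in probability.*

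*Proof. Step 1.* We show that, with $c_n=0$,
$$\epsilon_n:=\sup_\theta\big|2n^{-1}(\ell_n(\theta)-c_n)+q_n(\theta)\big|\to0\quad\text{in probability.} \tag{3.3}$$
Let $\bar S=I-(I+\bar T/\alpha)^{-1}$. Inversion reverses the order of positive operators, so $S_\theta\le\bar S$. The min–max principle gives $0\le D_\theta\le\bar D$. Since $x/(1+x)\le\log(1+x)$, we also have $\mathbf EZ[\bar S]=\operatorname{tr}\bar S\le\bar D=o(n)$.

Let $Z_J=\sum_{j\le J}Z(\bar e_j)\bar e_j$, where $(\bar e_j)$ is an eigenbasis of $\bar T$. Almost surely $\bar S^{1/2}Z_J$ is Cauchy in $\mathbb H$. As $S_\theta\le\bar S$, the vectors $S_\theta^{1/2}Z_J$ then converge to limits $Y_\theta$, simultaneously for all $\theta$. This yields versions for which
$$Z[S_\theta]=\|Y_\theta\|^2\le Z[\bar S],\qquad |Z(S_\theta a_\theta)|=|\langle Y_\theta,S_\theta^{1/2}a_\theta\rangle|\le Z[\bar S]^{1/2}\|a_\theta\|.$$
Substituting $R_\theta=I-S_\theta$ in (2.3) gives
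$$\epsilon_n\le\frac{\bar D+Z[\bar S]}n+2\Big(\frac{Z[\bar S]}n\Big)^{1/2}\sup_\theta\|a_\theta\|+2\sup_\theta\frac{|Z(a_\theta)|}{\sqrt n},$$
which tends to zero in probability.

*Step 2.* Suppose that (3.3) holds for some $c_n$ free of $\theta$. Choose $\eta>0$ such that $Q(\theta)\ge\eta$ whenever $\|\theta-\theta_*\|\ge\delta$. By (3.2), $q_n\ge\eta$ on that set. Restricting the denominator of the posterior to $\{q_n<\eta/2\}$ gives
$$\mu(\|\theta-\theta_*\|\ge\delta\mid\hat r)\le\frac{e^{-n(\eta/4-\epsilon_n)}}{\mu\{q_n<\eta/2\}}.$$
This tends to zero, because Fatou's lemma gives $\liminf\mu\{q_n<\eta/2\}\ge\mu\{Q<\eta/2\}>0$.

Finally, $L_n(\theta_n)\ge L_n(\theta_*)$ implies
$$Q(\theta_n)\le q_n(\theta_n)\le q_n(\theta_*)+2\epsilon_n+\frac2n\log\frac{\sup\mu}{\mu(\theta_*)}\to0 .$$
So $\theta_n\to\theta_*$ by C-1. ∎

### 3.2 Asymptotic normality

**Theorem 3.2.** *Under A-3, C-1 to C-3 and B-1 to B-4,*
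$$\|\mu(\cdot\mid\hat r)-\mathcal N(\theta_n,\Delta_n)\|_{TV}\to0\quad\text{in probability.}$$

*Proof.* Fix $\epsilon\in(0,1)$ and a small $\delta$ for which B-4 holds. By Theorem 3.1, the ball $E_n=\{\|\theta-\theta_n\|<\delta\}$ lies in $\Theta$ with probability tending to one, and its posterior mass tends to one.

Conditionally on $E_n$, the posterior density of $t=\Delta_n^{-1/2}(\theta-\theta_n)$ is proportional to $w_n(t)=e^{L_n(\theta)-L_n(\theta_n)}1_{E_n}(\theta)$. Taylor's formula, B-1 and B-4 give, on $E_n$,
$$e^{-(1+\epsilon)\|t\|^2/2}\le w_n(t)\le e^{-(1-\epsilon)\|t\|^2/2}.$$
In the variable $t$, the set $E_n$ contains the centered ball of radius $\delta\|\Delta_n\|^{-1/2}$, and this radius tends to infinity. Hence
$$(2\pi)^{-k/2}\int|w_n(t)-e^{-\|t\|^2/2}|\,dt\le(1-\epsilon)^{-k/2}-(1+\epsilon)^{-k/2}+o_p(1).$$
As $\epsilon$ is arbitrary, the normalized densities converge in $L^1$. ∎

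### 3.3 The rate $n^{-1/2}$

To locate $\theta_n$ more precisely, we replace C-3 by smoothness conditions.

**C-4.** The set $\Theta$ is compact and convex, and $\mu$ is positive and $C^2$. The map $\theta\mapsto h(\theta,\cdot)$ is $C^1$ in $L^2(F_*)$, and the Jacobian $\dot m$ of $m_\theta$ at $\theta_*$ has rank $k$.

**C-5.** $T_\theta=G_\theta TG_\theta^*$, where $T$ is a fixed trace-class covariance and $G_\theta$ is bounded and invertible. The maps $\theta\mapsto a_\theta$ and $\theta\mapsto G_\theta$ are $C^{k+3}$, in $\mathbb H$ and in operator norm respectively.

Define the effective dimension $d_n=1+\sup_\theta\operatorname{tr}S_\theta$. If $G_\theta-I$ is $C^{k+3}$ in trace norm, take $d_n=1$ instead. This second case includes every covariance that does not depend on $\theta$. Put
$$\mathcal I=\dot m'V_{\theta_*}^{-1}\dot m,\qquad b_n=\tfrac12\nabla q_n(\theta_*).$$

**Theorem 3.3.** *Assume C-1, C-2, C-4, C-5 and $d_n=o(n)$.*

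*(a) Conditions B-1 to B-4 and the conclusions of Theorems 3.1 and 3.2 hold, and $n\Delta_n\to\mathcal I^{-1}$ in probability.*

*(b) If $d_n=O(\sqrt n)$, then (3.1) holds if and only if $\sqrt n\,b_n=O(1)$.*

*(c) If $d_n=o(\sqrt n)$ and $\sqrt n\,b_n\to0$, then $\theta_n$ has the efficient GMM expansion*
$$\sqrt n(\theta_n-\theta_*)=-\mathcal I^{-1}\dot m'V_{\theta_*}^{-1}\,n^{-1/2}\sum_ih(\theta_*,x_i)+o_p(1).$$

*Proof. Step 1: derivatives.* We drop the index $\theta$. With $\Gamma_i=(\partial_iG)G^{-1}$, we have $\partial_iT_\theta=\Gamma_iT_\theta+T_\theta\Gamma_i^*$. Since $T_\theta R=RT_\theta=\alpha S$,
$$\partial_iS=-\partial_iR=R\Gamma_iS+S\Gamma_i^*R,\qquad \partial_iD=2\operatorname{tr}(\Gamma_iS). \tag{3.4}$$
No power of $\alpha$ appears in these identities.

By iteration, each derivative of $S$ of order $1$ to $k+3$ is a fixed finite sum of products. The factors are $R$, $S$ and derivatives of order at most $k+2$ of the $\Gamma_i$ and $\Gamma_i^*$. Every product contains an $S$ and a $\Gamma$-factor. As $0\le R,S\le I$, these derivatives are $O(1)$ in operator norm and $O(d_n)$ in trace norm, uniformly in $\theta$. The derivatives of $D$ of the same orders are also $O(d_n)$.

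In particular $g_n=Ra$ is bounded in $C^{k+3}$. By the Arzelà–Ascoli theorem, real functions that are bounded in $C^3$ and tend to zero pointwise tend to zero in $C^2$. Apply this to $\langle g_n-g_{n'},v_n\rangle$, with arbitrary $n'\ge n$ and unit vectors $v_n$, using (3.2). It follows that $g_n\to g$ in $C^2$, and so $q_n=\langle g_n,a\rangle\to Q$ in $C^2$. Since $g(\theta_*)=0$,
$$\nabla g(\theta_*)=-\dot m'V_{\theta_*}^{-1}h(\theta_*,\cdot),\qquad Q''(\theta_*)=2\mathcal I .$$

*Step 2: the random terms.* The Sobolev space $W^{k+3,1}(\Theta)$ embeds continuously in $C^2(\Theta)$ (Adams and Fournier, 2003, Theorem 4.12). By Fubini's theorem, a random field $X(\theta)$ which is $C^{k+3}$ in mean therefore has a $C^2$ version with
$$\mathbf E\|X\|_{C^2}\le \text{const}\cdot\max_{|\nu|\le k+3}\,\sup_\theta\mathbf E|\partial^\nu X(\theta)| .$$
Apply this to $Z(g_n(\theta))$, and to $Z[S_\theta]-D_\theta$ minus its value at $\theta_*$. By (2.2) and Step 1, their $C^2$ norms are $O_p(1)$ and $O_p(d_n)$. Thus, for some $c_n$ free of $\theta$,
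$$\ell_n=c_n-\tfrac n2q_n+\sqrt n\,Z(g_n)+O_p(d_n)\quad\text{in }C^2(\Theta). \tag{3.5}$$

*Step 3: conclusion.* Expansion (3.5) implies (3.3), so Step 2 of the proof of Theorem 3.1 gives consistency. It also implies that $-n^{-1}L_n''\to Q''/2$ uniformly in probability. This gives B-1 to B-4 and $n\Delta_n\to\mathcal I^{-1}$. The proof of Theorem 3.2 now applies, which proves (a).

Expanding $L_n'(\theta_n)=0$ around $\theta_*$ and using (3.5), we get
$$\sqrt n(\theta_n-\theta_*)=(\mathcal I^{-1}+o_p(1))\big\{Z(\nabla g(\theta_*))-\sqrt n\,b_n+O_p(d_n/\sqrt n)+o_p(1)\big\}.$$
This proves (c). If $d_n=O(\sqrt n)$ and $\sqrt n\,b_n=O(1)$, the right side is $O_p(1)$, and (a) gives (3.1). If instead $\sqrt n\|b_n\|\to\infty$ along a subsequence, take $M_n=(\sqrt n\|b_n\|)^{1/2}$ along it. By (a), the posterior mass of $\Theta_n$ tends to zero on that subsequence. This proves (b). ∎

**Remark 3.2.** By (3.4), the $i$-th component of $b_n$ is $\langle Ra,\partial_ia-\Gamma_iSa\rangle$, evaluated at $\theta_*$. Hence $b_n=O(\|R_{\theta_*}a_{\theta_*}\|)$.

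If $a_{\theta_*}$ lies in the range of $T_{\theta_*}^{\beta/2}$ with $\beta>0$, the spectral theorem gives $b_n=O(\alpha^{(\beta\wedge2)/2})$. The bias condition in (b) then holds whenever $n\alpha^{\beta\wedge2}=O(1)$. For a fixed prior it is enough that $f_*-f_{0\theta_*}$ lie in the range of $\Omega_{0\theta_*}^{1/2}$.

**Remark 3.3.** Theorem 3.3 of FS is a separate result about a different prior, in which $f$ is Gaussian and $\theta=\int\psi f\,d\Pi$. We do not examine its kernel assumptions, but its conclusion is immediate under a bias condition.

Take $\psi\in L^2(F_*)$ scalar and nonconstant, and put $\tilde\psi=\psi-\mathbf E\psi$. Normal conjugacy in each eigencoordinate shows that the posterior of $\sqrt n(\theta-n^{-1}\sum_i\psi(x_i))$ is
$$\mathcal N\big(\sqrt n\langle Ra,\tilde\psi\rangle-Z(R\tilde\psi),\ \langle S\tilde\psi,\tilde\psi\rangle\big).$$
If $T$ is injective, then $R\tilde\psi\to0$. If also $\sqrt n\|Ra\|\to0$, this law tends to $\mathcal N(0,\|\tilde\psi\|^2)$ in total variation, in probability.

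## 4 Counterexamples

In both examples $\Pi=F_*$ is uniform on $[0,1]$, and $e_j(x)=\sqrt2\cos(j\pi x)$ for $j\ge1$. We take
$$\kappa(t,x)=1+\sum_{j\ge1}4^{-j}e_j(t)e_j(x),\qquad \Omega=\sum_{j\ge2}2^{-j}e_j\otimes e_j,\qquad h(\theta,x)=e_1(x)-\tau(\theta).$$
The function $\tau$ vanishes only at $\theta_*=0$, and $|\tau|\le1/2$.

The kernel is positive and smooth, and $K$ is injective. The covariance $\Omega_{0\theta}$ will be a positive multiple of $\Omega$. It therefore satisfies C-2 and is diagonal in the same basis as $\Sigma$, which is the condition FS use for their likelihood formula.

Every admissible density has $\langle u,e_1\rangle=\tau(\theta)$, and $T_\theta e_1=0$. Therefore
$$N_n(\theta)=|\tau(\theta)|/\sqrt\alpha, \tag{4.1}$$
and the infimum is attained at $f=1+\tau(\theta)e_1$.

### 4.1 Failure of the rate

Let $\Theta=[-1/5,1/5]$ carry the uniform prior. Take $\tau(\theta)=\theta$, $\Omega_{0\theta}=\Omega$ and
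$$f_{0\theta}=1+\theta e_1+(\theta-\tfrac15)w,\qquad w=\sum_{j\ge2}j^{-2}e_j .$$
Since $|w|<1$, this is a positive density, and it satisfies the restriction. Let $\alpha=n^{-\gamma}$ for any $\gamma>0$, so that all three types of prior are covered. By (4.1), A-1 to A-3 hold with $\underline c=1$.

Put $\omega_n=\langle Rw,w\rangle$. Then $\omega_n\to0$, while for large $n$
$$\omega_n=\sum_{j\ge2}\frac{\alpha\,j^{-4}}{\alpha+2^{-j}}\ge\frac12\sum_{j\ge\gamma\log_2n}j^{-4}\ge\text{const}\cdot(\log n)^{-3}.$$
By (2.3), the posterior is exactly the normal law
$$\mathcal N\Big(\frac{\omega_n/5+n^{-1/2}Z(e_1+Rw)}{1+\omega_n},\ \frac1{n(1+\omega_n)}\Big)$$
truncated to $\Theta$.

For $M_n=n^{2/5}$, the set $\Theta_n$ has radius $n^{-1/10}=o(\omega_n)$. Its posterior mass therefore tends to zero, and Theorem 3.1 of FS fails. When $\gamma<4/5$, even the additional condition $\alpha M_n^2\to\infty$ used inside their proof is met.

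The gap in that proof is that A-2 bounds an infimum over densities, whereas the likelihood involves the chosen prior mean. Our Theorem 3.3 applies here with $d_n=1$ and $b_n=-\omega_n/5$.

### 4.2 Failure of consistency and normality

In this example the prior mean does attain the infimum in (4.1). Let $\Theta=[-2,2]$, $\mu(\theta)=(6+\theta)/24$ and $\tau(\theta)=\theta^2/8$. Take
$$f_{0\theta}=1+\tau(\theta)e_1,\qquad \Omega_{0\theta}=e^{v(\theta)}\Omega,\qquad v(\theta)=(\theta^2-1)^2,\qquad \alpha=2^{-n^2}.$$
For $M_n\ge1$ and $\theta\notin\Theta_n$, (4.1) gives $N_n(\theta)\ge|\theta|/(8\sqrt{n\alpha})\ge|\theta|/8$. So A-1 to A-3 hold.

The nonzero eigenvalues of $S_\theta$ are $s_j=(1+e^{-v}2^{j-n^2})^{-1}$, $j\ge2$, and $\partial s_j/\partial v=s_j(1-s_j)$. Uniformly in $v\in[0,9]$,
$$\frac{\partial D}{\partial v}=\sum_js_j=n^2+O(1),\qquad \frac{\partial^2D}{\partial v^2}=\sum_js_j(1-s_j)=O(1).$$
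Since $Z(e_j)^2\le2n$, the first two derivatives of $Z[S_\theta]$ are $O(n)$. So are those of the first two terms in (2.3). Thus, for every sample and some $c_n$ free of $\theta$,
$$L_n=c_n-\tfrac12n^2v+O(n)\quad\text{in }C^2(\Theta).$$

The function $v$ has exactly two minima, at $\pm1$, and both are nondegenerate. The posterior therefore concentrates near $\{-1,1\}$, although $\theta_*=0$. Since $\ell_n$ is even and $\mu$ is increasing, $\theta_n\to1$. Conditions B-1 to B-4 hold, with $\Delta_n\sim1/(4n^2)$.

However, $\ell_n$ is even and $\mu(\theta)\le2\mu(-\theta)$, so $\mu(\theta>0\mid\hat r)\le2/3$. For large $n$, the interval $\theta_n\pm2\Delta_n^{1/2}$ thus has posterior mass at most $2/3$. Theorem 3.2 of FS asserts a limit above $0.95$, so it fails.

The gap exposed here is that the proof of consistency in FS bounds the infinite product $e^{-D_\theta/2}$ from below by a single factor. The example satisfies every hypothesis of our Theorems 3.1 and 3.2 except $\bar D=o(n)$. That condition therefore cannot be dropped.

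## References

Adams, R.A. and J.J.F. Fournier (2003). *Sobolev Spaces*, 2nd edition. Academic Press.

Bickel, P.J. and B.J.K. Kleijn (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **40**, 206–237.

Castillo, I. and J. Rousseau (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353–2383.

Chen, C.F. (1985). On asymptotic normality of limiting density functions with Bayesian implications. *J. R. Statist. Soc. B* **47**, 540–546.

Florens, J.-P. and A. Simoni (2012). Gaussian processes and Bayesian moment estimation. Mimeo, September 14, 2012.

Florens, J.-P. and A. Simoni (2016). Gaussian processes and Bayesian moment estimation. arXiv:1607.07343. Published version: *J. Bus. Econom. Statist.* **39** (2021), 482–492.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49**, 214–224.

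Kim, J.-Y. (2002). Limited information likelihood and Bayesian analysis. *J. Econometrics* **107**, 175–193.

Knapik, B.T., A.W. van der Vaart and J.H. van Zanten (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39**, 2626–2657.

Miller, J.W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**. arXiv:1907.09611.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* **63**, 431–479.
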